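\documentclass[11pt,abstracton]{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers,square]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\def\ci{\perp\!\!\!\perp}

\begin{document}

\title{Approximation by extremal graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{The worst-case exponent for log-Lipschitz densities}
\maketitle

\begin{abstract}
Strokorb showed that a disconnected extremal graph imposes extremal independence in its traditional form, a restriction that survives passage to the limit. This note asks how far an exponent measure can be from those models on a general graph $G$ whose log-densities are $L$-Lipschitz in logarithmic coordinates. For 2-connected $G$, the worst-case Wasserstein distance between angular distributions is shown to be of order $L^{-1/\gamma(G)}$, up to a factor $\log L$. Here $\gamma(G)$ is an explicit min--max expression in the cliques and vertex boundaries of $G$. For any other graph with an edge, the same holds, with the largest exponent among its blocks, for the measures that obey the statements imposed by its components and cut vertices. No other measure can be approximated at all. The corresponding exponent for ordinary Markov random fields on connected graphs follows as a corollary.
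\end{abstract}

In the framework of Engelke and Hitz \cite{eh}, a disconnected graph is a restriction that no choice of densities can evade. By the theorem of Strokorb \cite{strokorb}, the statement $Y_A\perp_e Y_C$ amounts to the identity $\Lambda(x)=\Lambda_A(x_A)+\Lambda_C(x_C)$ between exponent functions. A measure that violates this identity therefore keeps a positive distance from all models on the graph. On a cycle, as we shall see, there is no such gap: every dependence structure can be imitated, provided that the density is allowed to oscillate fast enough. This suggests measuring how restrictive a graph is by how much oscillation the imitation takes.

To make this precise, let $V=\{1,\dots,d\}$. An \emph{exponent measure} is a Borel measure $\Lambda$ on $\mathcal E=[0,\infty)^V\setminus\{0\}$ with $\Lambda(tS)=t^{-1}\Lambda(S)$ and $\Lambda(y_k>1)=1$ for all $k\in V$. Mass on faces is allowed. The law of $Y^k$ is the restriction of $\Lambda$ to $\{y_k>1\}$, and for a partition $(A,B,C)$ of $V$ we write $Y_A\perp_e Y_C\mid Y_B$ if
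\[
Y^k_A\ci Y^k_C\mid Y^k_B\qquad\text{for all }k\in V.
\]
For disjoint sets that do not exhaust $V$, the definition is applied to the margin $\Lambda_{A\cup B\cup C}$, as in \cite{eis}. Given a graph $G=(V,E)$, let $\MM(G)$ consist of the exponent measures for which $Y_A\perp_e Y_C\mid Y_B$ holds whenever $B$ separates $A$ from $C$. Let $\MM_L(G)$ consist of those $\Lambda\in\MM(G)$ whose margin on each connected component of $G$ has a positive Lebesgue density $\lambda$ with
\[
|\log\lambda(y)-\log\lambda(y')|\le L\max_v|\log y_v-\log y'_v|.
\]
The logistic density with parameter $\alpha\in(0,1)$, for instance, satisfies this inequality with $L$ of order $1/\alpha$.

Every exponent measure has a \emph{generator}, that is, a random vector $W\ge0$ with $\EE W_k=1$ and $\Lambda(S)=\int_0^\infty\mathbb P(rW\in S)\,r^{-2}\,dr$. One may take $W/d$ to follow the angular distribution on the unit simplex. If $f\ge0$ is homogeneous of order one, then $\EE f(W)=\Lambda(f>1)$ does not depend on the choice of generator. We put
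\[
\rho(\Lambda,\Lambda')=\sup_f|\EE f(W)-\EE f(W')|,
\]
where $f$ runs through the \emph{test functions}: real functions on $[0,\infty)^V$ that are homogeneous of order one and $1$-Lipschitz for the maximum norm $\|\cdot\|$. Up to factors depending on $d$, this is the Wasserstein distance $W_1$ between the angular distributions. It metrizes pointwise convergence of exponent functions.

Call a graph \emph{2-connected} if it is connected, has at least two vertices and has no cut vertex; a single edge qualifies. The maximal 2-connected subgraphs of $G$ are its \emph{blocks}, and $G^*$ is obtained from $G$ by making every block complete. Let $N(A)$ be the set of vertices outside $A$ with a neighbour in $A$. For 2-connected $G$ define
\begin{equation}\label{eq:gamma}
\gamma(G)=1+\min_{K}\ \max_{\emptyset\ne A\subset V\setminus K}\ \frac{|A|}{|N(A)|-1},
\end{equation}
where $K$ runs through the maximal cliques and an empty maximum is $0$. The denominators are positive, since otherwise at most one vertex would separate $A$ from the rest of $K$. For any other graph with an edge, $\gamma(G)$ is the largest value of $\gamma$ among its blocks.

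\paragraph{Theorem.} \textit{Let $G$ have at least one edge and let $\gamma=\gamma(G)$. There are $c_1,c_2,L_0>0$, depending only on $G$, such that for all $L\ge L_0$
\begin{equation}\label{eq:main}
c_1\,L^{-1/\gamma}\ \le\ \sup_{\Lambda\in\MM(G^*)}\ \inf_{\Lambda'\in\MM_L(G)}\rho(\Lambda,\Lambda')\ \le\ c_2\,L^{-1/\gamma}\log L .
\end{equation}
No exponent measure outside $\MM(G^*)$ is a limit of members of $\MM(G)$.}

\medskip
If $G$ is 2-connected, the supremum runs over \emph{all} exponent measures. Some values of the exponent are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
$G$ & $\gamma(G)$\\
\hline
complete graph, or tree & $1$\\
2-connected and triangle-free (e.g.\ a grid, or a cycle with $d\ge4$) & $d-1$\\
wheel with $d\ge5$ vertices & $(d-1)/2$\\
two cliques $A\cup B$ and $B\cup C$ with $|B|\ge2$ & $1+\min(|A|,|C|)/(|B|-1)$\\
three triangles on a common edge & $3$\\
\hline
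\end{tabular}
\end{center}
The fourth line describes the single statement $Y_A\perp_e Y_C\mid Y_B$. The last shows that statements act jointly: each of its separations, taken alone, has exponent at most $2$.

The $-1$ in \eqref{eq:gamma} is the effect of homogeneity, which leaves a separator $B$ only $|B|-1$ ratios in which to carry information. It disappears for ordinary Markov random fields. Write $\dBL$ for the bounded Lipschitz distance, defined by the $1$-Lipschitz functions that are bounded by $1$.

\paragraph{Corollary.} \textit{Let $G_0$ be a connected graph on $k$ vertices, and let $\mathcal P_L$ be the set of laws on $\RR^k$ that are Markov with respect to $G_0$ and have an $L$-Lipschitz log-density. As $\mu$ ranges over the laws on $[0,1]^k$, the quantity $\sup_\mu\inf_{\mu'\in\mathcal P_L}\dBL(\mu,\mu')$ obeys bounds of the form \eqref{eq:main} for large $L$, where $\gamma$ is given by \eqref{eq:gamma} for $G_0$ with $|N(A)|$ in place of $|N(A)|-1$.}

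\medskip
The closest earlier results concern ordinary conditional independence. Shah and Peters \cite{sp} hide information in the low digits of a conditioning variable to show that this hypothesis is hard to test. Boeken, Skapinakis, Genin and Mooij \cite{bsgm} prove that it is weakly dense, and that it is weakly closed under an equicontinuity assumption. Our upper bound borrows the idea of hiding digits. The additional task is to route the digits through a graph, using only ratios of neighbouring coordinates, with no loss in the exponent. The lower bound compares metric entropies, in the tradition of Vitushkin's and Kolmogorov's work on superpositions (see \cite{kt}). Graph-dependent rates are also known for \emph{estimating} a law that does obey the graph \cite{be,vta}, which is a different problem. I am not aware of an earlier determination of the approximation exponent, in either the extremal or the ordinary setting. The gluing in Lemma~1 is familiar from trees and block graphs \cite{eh,segers,ev,as,mes}, and is recalled in the form that we need.

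\bigskip
Throughout, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $G$, operations on vectors are componentwise, and $G_I$ is the subgraph induced by $I$. We begin with the separators that approximation cannot overcome.

\paragraph{Lemma/Definition 1.} \textit{Let $(A,B,C)$ be a partition of $V$ with $A,C\ne\emptyset$ and $|B|\le1$.
\begin{enumerate}
\item[(i)] Given exponent measures $\Lambda_1$ on $A\cup B$ and $\Lambda_2$ on $B\cup C$, exactly one exponent measure, denoted $\Lambda_1*\Lambda_2$, has these margins and satisfies $Y_A\perp_e Y_C\mid Y_B$. Moreover,
\[
\rho(\Lambda_1*\Lambda_2,\Lambda_1'*\Lambda_2')\le d\,\{\rho(\Lambda_1,\Lambda_1')+\rho(\Lambda_2,\Lambda_2')\}.
\]
\item[(ii)] If no edge of $G$ joins $A$ to $C$, then $\MM(G)$ consists of the measures $\Lambda_1*\Lambda_2$ with $\Lambda_1\in\MM(G_{A\cup B})$ and $\Lambda_2\in\MM(G_{B\cup C})$.
\end{enumerate}}

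\begin{proof}[Proof of Lemma 1]
(i) Let $U,U'$ be independent generators of $\Lambda_1,\Lambda_2$. For $B=\emptyset$, the theorem of \cite{strokorb} says that $Y_A\perp_e Y_C$ is equivalent to $\Lambda(y_A\ne0,\,y_C\ne0)=0$. Thus $\Lambda_1*\Lambda_2$ is given by $\EE f(W)=\EE f(U,0)+\EE f(0,U')$, and both claims follow.

Let $B=\{b\}$. By homogeneity, $\Theta=Y^b/Y^b_b$ is independent of $Y^b_b$. Hence, by \cite[Theorem~4.1 and Section~5.1]{eis}, the statement $Y_A\perp_e Y_C\mid Y_b$ holds if and only if
\[
\Theta_A\ci\Theta_C\qquad\text{and}\qquad\Lambda(y_A\ne0,\ y_b=0,\ y_C\ne0)=0 .
\]
Given the two margins, the first condition determines $\Lambda$ on $\{y_b>0\}$ and the second determines it on $\{y_b=0\}$. The generator $W=(U_AU'_b,\ U_bU'_b,\ U_bU'_C)$ has the required margins and satisfies both conditions. If $f$ is a test function, then $f(W)$ is, for fixed $U'$, a homogeneous and $\|U'\|$-Lipschitz function of $U$, and vice versa. Since $\EE\|U\|,\EE\|U'\|\le d$, the inequality follows by changing one factor at a time.

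(ii) Abbreviate $Y_A\perp_e Y_C\mid Y_B$ to $A\perp C\mid B$. This relation satisfies symmetry, decomposition, weak union and contraction \cite[Proposition~3.5 and Theorem~5.3]{eis}. Every separation in $G_{A\cup B}$ or $G_{B\cup C}$ is also one in $G$, which gives one inclusion.

For the other, let $(A',B',C')$ be a partition of $V$ with no edge between $A'$ and $C'$. By symmetry we may assume $B\cap C'=\emptyset$. Put $I=A\cup B$, $C_1=C'\cap A$ and $C_2=C'\cap C$. We have $C_1\perp A'\cap I\mid B'\cap I$ by assumption and $C_1\perp C\mid I\setminus C_1$ by weak union. Contraction and weak union give $C_1\perp A'\cup C_2\mid B'$. Likewise $C_2\perp A'\cup C_1\mid B'$. Hence $A'\perp C_1\mid B'$ and $A'\perp C_2\mid B'\cup C_1$, and so $A'\perp C'\mid B'$.
\end{proof}

In Lemmas 2--6 the graph $G$ is 2-connected and $\gamma=\gamma(G)$. Lemmas 2 and 3 serve the upper bound. For these, fix a clique $K$ that attains the minimum in \eqref{eq:gamma}, and write $\gamma-1=q/p$ with integers $p\ge1$ and $q\ge0$.

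\paragraph{Lemma 2.} \textit{There are edge sets $F_{ij}$, $1\le i\le q$, $0\le j\le p$, such that
\begin{enumerate}
\itemsep0mm
\item[(i)] for each $i$, the sets $F_{i0},\dots,F_{ip}$ are disjoint and their union contains no cycle;
\item[(ii)] for each $i$, the set $F_{i0}$ connects every vertex to $K$;
\item[(iii)] for each $j\ge1$, the set $F_{1j}\cup\dots\cup F_{qj}$ connects every vertex to $K$.
\end{enumerate}}

\begin{proof}[Proof of Lemma 2]
If $q=0$, then $K=V$ and there is nothing to prove. Let $q\ge1$. For $T\subset E$, let $r(T)$ be the rank of $T$ in the cycle matroid of $G$, and let $s(T)$ be the number of components of $(V,E\setminus T)$ that do not meet $K$. We claim that
\begin{equation}\label{eq:rank}
r(T)\ge(1+p/q)\,s(T).
\end{equation}
Contract each of these $s(T)$ components to a point, and keep only the edges that leave one of them. These edges lie in $T$, and their rank after contraction is at most $r(T)$. Consider a component of the resulting graph that contains $s'\ge1$ contracted points, and let $A\subset V\setminus K$ be the set of vertices that these points represent. The other vertices of this component are exactly $N(A)$. Its rank is therefore
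\[
s'+|N(A)|-1\ge s'+(p/q)|A|\ge(1+p/q)s'.
\]
Summing over components proves \eqref{eq:rank}.

Define two matroids on $\Omega=E\times\{1,\dots,q\}\times\{0,\dots,p\}$, regarding $(e,i,j)$ as a parallel copy of $e$. The first is the direct sum, over $i$, of the cycle matroids of $G$ on $E\times\{i\}\times\{0,\dots,p\}$. The second is a direct sum of $q+p$ cycle matroids of the contracted graph $G/K$: one on $E\times\{i\}\times\{0\}$ for each $i$, and one on $E\times\{1,\dots,q\}\times\{j\}$ for each $j\ge1$. Each of these $q+p$ summands has rank $m=d-|K|$.

By Edmonds' matroid intersection theorem \cite{edmonds}, the largest common independent set has size $\min_{X\subset\Omega}\{r_1(X)+r_2(\Omega\setminus X)\}$, where $r_1,r_2$ are the two rank functions. Given $X$, let $T_i$ be the set of edges $e$ with $(e,i,j)\in X$ for some $j$. The rank of $E\setminus T_i$ in $G/K$ is $m-s(T_i)$. So \eqref{eq:rank} gives
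\[
r_1(X)+r_2(\Omega\setminus X)\ \ge\ \sum_{i=1}^q r(T_i)+\sum_{i=1}^q\big(m-s(T_i)\big)+p\big(m-\min_i s(T_i)\big)\ \ge\ (q+p)m .
\]
Hence some basis of the second matroid is independent in the first. Let $F_{ij}$ consist of the edges $e$ for which $(e,i,j)$ belongs to this basis.
\end{proof}

For a vertex $o$, put $\HH=\{x\in\RR^V:x_o=0\}$. For the upper bound we take $o\in K$, and we give every edge a fixed orientation. The next lemma perturbs a grid in such a way that conditions on single edges and on $K$ suffice to single out each of its points.

\paragraph{Lemma 3.} \textit{Let $n\ge1$ and $\mathcal Z=\{z\in\ZZ^V\cap\HH:\|z\|\le n\}$. There are an integer $1\le M\lesssim n^{\gamma-1}$ and a map $\sigma:\mathcal Z\to\ZZ^V\cap\HH$ with the following properties, where $\Delta_{vw}=\{\sigma(z)_v-\sigma(z)_w:z\in\mathcal Z\}$.
\begin{enumerate}
\itemsep0mm
\item[(i)] $\|\sigma(z)-Mz\|\le M/4$ for all $z\in\mathcal Z$.
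\item[(ii)] If $s\in\ZZ^V$ satisfies $s_v-s_w\in\Delta_{vw}$ for all $vw\in E$ and $s_K=\sigma(z)_K$, then $s=\sigma(z)$.
\end{enumerate}
In particular, $z\mapsto\sigma(z)_K$ is injective.}

\begin{proof}[Proof of Lemma 3]
For $j=1,\dots,p$, let $n_j$ be the smallest power of the $j$th prime that is at least $(2dn)^{1/p}$. Put $R=4d^2\max_jn_j$ and $M=R^q\lesssim n^{q/p}$. Differences can be prescribed freely on a forest. So by Lemma~2(i) there is, for each $z$ and $i$, a vector $u^i=u^i(z)\in\ZZ^V\cap\HH$ with $\|u^i\|\le R/(4d)$ and
\begin{equation}\label{eq:digits}
u^i_v-u^i_w=0\quad(vw\in F_{i0}),\qquad u^i_v-u^i_w\equiv z_v-z_w\pmod{n_j}\quad(vw\in F_{ij},\ j\ge1).
\end{equation}
Set $\sigma(z)=R^qz+\sum_{i=1}^qR^{i-1}u^i(z)$. Then (i) holds.

Let $s$ be as in (ii). On each edge, $s_v-s_w=R^qa_{vw}+\sum_iR^{i-1}a^i_{vw}$, where $a_{vw}$ and $a^i_{vw}$ are the differences of $z'$ and $u^i(z')$ for some $z'\in\mathcal Z$ that may depend on the edge. Around a cycle, the signed sum of the $s_v-s_w$ vanishes, while that of the $a^i_{vw}$ is an integer of modulus at most $R/2$. Reducing modulo $R,R^2,\dots,R^q$ in turn shows that each of $a^1,\dots,a^q$, and then $a$, sums to zero around every cycle. These arrays are thus the edge differences of vectors $\tilde u^1,\dots,\tilde u^q,\tilde z\in\ZZ^V\cap\HH$, and
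\[
s=R^q\tilde z+\sum_{i=1}^qR^{i-1}\tilde u^i,\qquad\|\tilde u^i\|\le R/2,\qquad\|\tilde z\|\le2n(d-1).
\]
Each relation in \eqref{eq:digits} involves a single edge, so it also holds for $\tilde u^i$ and $\tilde z$.

As $\|\tilde u^i-u^i\|<R$, the assumption $s_K=\sigma(z)_K$ gives $\tilde u^i_K=u^i_K$ and $\tilde z_K=z_K$. Both $\tilde u^i$ and $u^i$ are constant along $F_{i0}$, so $\tilde u^i=u^i$ by Lemma~2(ii). Now \eqref{eq:digits} and Lemma~2(iii) give $\tilde z\equiv z$ modulo every $n_j$. These moduli are pairwise coprime and $\|\tilde z-z\|<2dn\le n_1\cdots n_p$, so $\tilde z=z$. This proves (ii). The last assertion follows from (ii), applied to $s=\sigma(z')$, and (i).
\end{proof}

\noindent\textit{Remark.} On the cycle $1234$ with $K=\{1,2\}$ we have $p=1$ and $q=2$, and may take $F_{10}=\{14,34\}$, $F_{11}=\{23\}$, $F_{20}=\{23,34\}$, $F_{21}=\{14\}$. The edge $12$ then displays $z_1-z_2$ in its leading digit, and records $z_2-z_3$ and $z_1-z_4$ in its two lower digits. The cycle forces these records to be correct, because differences sum to zero around it.

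\medskip
Lemmas 4--6 serve the lower bound. By \eqref{eq:gamma}, each clique of an incomplete graph is cut off from part of the graph by a comparatively small separator. The standard technique of uncrossing makes these separations compatible with one another.

\paragraph{Lemma 4.} \textit{There are disjoint unions $S_j=B_j\cup C_j\subset V$, $j=1,\dots,J$, such that every clique lies in some $S_j$, $C_i\cap S_j=\emptyset$ for $i\ne j$, and
\[
|B_j|\ge2,\qquad\gamma\,(|B_j|-1)+|C_j|\le d-1\qquad\text{for all }j.
\]
A vertex that is adjacent to all other vertices lies in no $C_j$.}

\begin{proof}[Proof of Lemma 4]
If $G$ is complete, take $B_1=V$ and $C_1=\emptyset$. Otherwise, call a pair $(B,C)$ of disjoint sets a \emph{piece} if $N(C)\subset B$ and $S=B\cup C\ne V$, and give it the weight $\gamma(|B|-1)+|C|$. For each maximal clique $K$ there is a non-empty $A\subset V\setminus K$ with $|A|\ge(\gamma-1)(|N(A)|-1)$. Then $B=N(A)$ and $C=V\setminus(A\cup B)$ form a piece of weight at most $d-1$ with $K\subset S$. We thus have a list of pieces of weight at most $d-1$ such that every clique lies in one of them. Among all such lists of the same length, choose one of least total weight.

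Suppose that two entries satisfy $C_1\cap S_2\ne\emptyset$. Put
\[
S_1'=S_1\setminus C_2,\qquad C_1'=C_1\setminus S_2,\qquad B_1'=S_1'\setminus C_1',
\]
and define $S_2',C_2',B_2'$ symmetrically. A neighbour of $C_1'$ lies in $S_1$ and not in $C_2$, so $(B_1',C_1')$ is a piece, and likewise $(B_2',C_2')$. Counting gives
\[
|B_1'|+|B_2'|=|B_1|+|B_2|,\qquad|C_1'|+|C_2'|<|C_1|+|C_2| .
\]
So one of the new pieces, say the first, weighs less than the piece it came from. Replace that piece only. A clique in $S_1$ either avoids $C_2$ and lies in $S_1'$, or meets $C_2$ and lies in $S_2$. The new list therefore contradicts minimality.

Finally, discard the pieces that contain no maximal clique. For the others, either $C=\emptyset$ and $|B|=|S|\ge2$, or $B$ separates the non-empty sets $C$ and $V\setminus S$, and again $|B|\ge2$. The last assertion holds because $N(C)\subset B$ and $S\ne V$.
\end{proof}

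For the lower bound, let $o$ be any vertex of $D=V\setminus\bigcup_jC_j$. Note that $D$ contains every $B_j$. Call a function $\phi$ \emph{shift-invariant} if $\phi(x+t\one)=\phi(x)$ for all real $t$. Let $\mathcal G_L$ be the set of laws on $\HH$ with a density proportional to $\exp\sum_K\phi_K(x_K)$, where $K$ runs through the maximal cliques and each $\phi_K$ is shift-invariant and $L$-Lipschitz.

\paragraph{Lemma 5.} \textit{For every $L\ge1$ there is a law $\mu$ on $\HH\cap[-1,0]^V$ such that $\dBL(\mu,\mu')\gtrsim L^{-1/\gamma}$ for all $\mu'\in\mathcal G_L$.}

\begin{proof}[Proof of Lemma 5]
Let $n\ge8$, $\delta=1/(8n)$ and $\eta=e^{-2J}/100$. The grid
\[
\Gamma=\HH\cap\{0,-1/n,\dots,-(n-1)/n\}^V
\]
has $n^{d-1}$ points. By the Varshamov--Gilbert bound \cite[Lemma~2.9]{tsybakov}, there is a family $\mathcal Q$ of at least $2^{|\Gamma|/8}$ non-empty subsets of $\Gamma$ whose pairwise symmetric differences have at least $|\Gamma|/8$ points. Suppose that, for every $Q\in\mathcal Q$, the uniform law on $Q$ is within distance $\eta\delta$ of some $\mu'_Q\in\mathcal G_L$.

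Choose $b_j\in B_j$. For $x\in\HH$, define $\hat x\in\HH$ by $\hat x_D=x_D$ and
\[
\hat x_v=x_{b_j}+\delta z_v,\qquad z_v=\lfloor(x_v-x_{b_j})/\delta\rfloor\qquad(v\in C_j),
\]
so that $\|\hat x-x\|<\delta$. Let $\hat\mu_Q$ be the image of $\mu'_Q$ under this map. For $P\subset\Gamma$, let $P^+$ be the open $2\delta$-neighbourhood of $P$; disjoint sets have disjoint neighbourhoods. Integrating $(1-\operatorname{dist}(\cdot,P)/\delta)_+$ shows that
\begin{equation}\label{eq:mass}
\hat\mu_Q(P^+)\ge|P\cap Q|/|Q|-\eta .
\end{equation}

Assign each maximal clique to a set $S_j$ that contains it. The density of $\mu'_Q$ is then proportional to $\exp\sum_j\Phi_j(x_{B_j},x_{C_j})$, where $\Phi_j$ is shift-invariant, $O(L)$-Lipschitz and zero at the origin. The variables in $C_j$ occur in $\Phi_j$ only. In the coordinates $(x_D,z)$, the law $\hat\mu_Q$ therefore has a density, with respect to Lebesgue and counting measure, proportional to $\exp\sum_j\Psi_j$, where
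\[
\Psi_j=\log\int_{[0,1)^{C_j}}\exp\Phi_j\big(x_{B_j}-x_{b_j}\one,\ \delta(z_{C_j}+t)\big)\,dt .
\]
On $\Gamma^+$, the vector $z_{C_j}$ takes $O(n^{|C_j|})$ values. For each of them, $\Psi_j$ is an $O(L)$-Lipschitz function, bounded by $O(L)$, of $k=|B_j|-1\ge1$ differences that lie in $[-2,2]$. By the entropy bound of Kolmogorov and Tikhomirov \cite{kt}, such functions can be divided into $\exp O(L^k)$ classes of uniform diameter at most $1$. Hence the tuples $(\Psi_1,\dots,\Psi_J)$ fall into
\[
\exp O\Big(\sum_jn^{|C_j|}L^{|B_j|-1}\Big)
\]
classes, within each of which every $\Psi_j$ is determined on $\Gamma^+$ up to an error of $1$.

Suppose that $Q\ne Q'$ give tuples in the same class, where without loss of generality $|Q\setminus Q'|\ge|\Gamma|/16$. The ratio of the densities of $\hat\mu_Q$ and $\hat\mu_{Q'}$ varies by a factor of at most $e^{2J}$ on $\Gamma^+$. For the disjoint sets $E_1=(Q\setminus Q')^+$ and $E_2=(Q')^+$, we obtain from \eqref{eq:mass} that
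\[
(1/16-\eta)(1-\eta)\le\hat\mu_Q(E_1)\,\hat\mu_{Q'}(E_2)\le e^{2J}\,\hat\mu_{Q'}(E_1)\,\hat\mu_Q(E_2)\le e^{2J}\eta=1/100,
\]
which is false. So there are at least $|\mathcal Q|$ classes, and Lemma~4 gives
\[
n^{d-1}\lesssim\sum_jn^{|C_j|}L^{|B_j|-1}\le n^{d-1}\sum_j(L/n^\gamma)^{|B_j|-1}.
\]
This fails for $n=\lceil aL^{1/\gamma}\rceil$ if the constant $a$ is large enough. For that $n$, the uniform law on some $Q$ is at distance more than $\eta/(8n)$ from every member of $\mathcal G_L$.
\end{proof}

To return to exponent measures, associate with a law $\mu$ on $\HH\cap[-1,0]^V$ the measure
\[
\Lambda_\mu(S)=\int_0^\infty\Big\{\int1_S(re^x)\,\mu(dx)+\sum_{v\ne o}a_v1_S(r\mathbf e_v)\Big\}\,r^{-2}\,dr,\qquad a_v=1-\int e^{x_v}\mu(dx)\ge0,
\]
where the $\mathbf e_v$ are the unit vectors. The mass on the axes serves only to standardize the margins.

\paragraph{Lemma 6.} \textit{Let $L\ge1$ and $\Lambda'\in\MM_L(G)$, and let $\mu'$ be the law of $\log(Y^o/Y^o_o)$ under $\Lambda'$. Then $\mu'\in\mathcal G_{O(L)}$, and $\dBL(\mu,\mu')\lesssim\rho(\Lambda_\mu,\Lambda')$ for every law $\mu$ on $\HH\cap[-1,0]^V$.}

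\begin{proof}[Proof of Lemma 6]
Let $\lambda$ be the density of $\Lambda'$. The function $\ell(x)=\log\lambda(e^x)+x_o+\sum_vx_v$ on $\RR^V$ is shift-invariant and $O(L)$-Lipschitz, and its restriction to $\HH$ is the log-density of $\mu'$. For non-adjacent $v,w$, the Markov property of $Y^o$ makes the mixed differences of $\ell$ in $x_v$ and $x_w$ vanish on $\{x_o>0\}$, and hence everywhere. The M\"obius inversion in the Hammersley--Clifford theorem \cite[Theorem~3.9]{lauritzen} gives
\[
\ell(x)=\ell(0)+\sum_I\phi_I(x_I),\qquad\phi_I(x_I)=\sum_{I'\subset I}(-1)^{|I\setminus I'|}\ell(x_{I'},0_{V\setminus I'}),
\]
where $I$ runs through the non-empty cliques. Each $\phi_I$ is $O(L)$-Lipschitz.

It remains to make the summands shift-invariant. Since $\ell(x)-\ell(0)=\ell(x+t\one)-\ell(t\one)$, we may replace each $\phi_I$ by
\[
\frac1T\int_0^T\{\phi_I(x_I+t\one)-\phi_I(t\one)\}\,dt ,
\]
and then, by the Arzel\`a--Ascoli theorem, by a locally uniform limit $\bar\phi_I$ along a common sequence $T\to\infty$. The integrand is bounded in $t$, so $\bar\phi_I(x_I+s\one)=\bar\phi_I(x_I)+\bar\phi_I(s\one)$. It follows that $\bar\phi_I(s\one)=\alpha_Is$ with $|\alpha_I|\lesssim L$ and $\sum_I\alpha_I=0$. Choose $v(I)\in I$. Then $\bar\phi_I-\alpha_Ix_{v(I)}$ is shift-invariant. The remainder $\sum_I\alpha_I(x_{v(I)}-x_o)$ is a combination of edge differences with coefficients $O(L)$, because $G$ is connected. Thus $\mu'\in\mathcal G_{O(L)}$.

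Next, let $\psi$ be a $2$-Lipschitz function on $\HH$ that is bounded by $1$ and vanishes outside $[-2,1]^V$. Put $f(w)=w_o\psi(\log(w/w_o))$ for $w>0$, and $f=0$ on the faces. This function is homogeneous and $O(1)$-Lipschitz, and its means under generators of $\Lambda_\mu$ and $\Lambda'$ are $\int\psi\,d\mu$ and $\int\psi\,d\mu'$. These integrals therefore differ by $O(\rho(\Lambda_\mu,\Lambda'))$. Let $\chi=(1-\operatorname{dist}(\cdot,[-1,0]^V))_+$. For any $1$-Lipschitz $g$ with $|g|\le1$, the choices $\psi=g\chi$ and $\psi=\chi$ give
\[
\Big|\int g\,d(\mu-\mu')\Big|\le\Big|\int g\chi\,d(\mu-\mu')\Big|+\int\chi\,d(\mu-\mu')\lesssim\rho(\Lambda_\mu,\Lambda').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem]
Let $G$ first be 2-connected, so that $\MM(G^*)$ contains every exponent measure. The lower bound follows from Lemmas 5 and 6, with $\Lambda=\Lambda_\mu$.

For the upper bound, take $K$ and $o\in K$ as in Lemma~3. Let $\Lambda$ have a generator with $\|W\|\le d$, and let $\varepsilon>0$ be small. Round each $W_v+\varepsilon$ down to an integer power $\tilde W_v$ of $e^\varepsilon$. Then $\|\tilde W-W\|\lesssim\varepsilon$ and $\tilde W=\tilde W_oe^{\varepsilon Z}$, where $Z$ takes values in the set $\mathcal Z$ of Lemma~3 with
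\[
n=\big\lceil\varepsilon^{-1}\log((d+1)/\varepsilon)\big\rceil+1 .
\]
Put $\pi_z=\EE[\tilde W_o1\{Z=z\}]\le2$. For every test function $f$,
\begin{equation}\label{eq:discrete}
\sum_z\pi_zf(e^{\varepsilon z})=\EE f(\tilde W)=\EE f(W)+O(\varepsilon).
\end{equation}

We now build a density that places mass about $\pi_z$ near $\varepsilon z$. Take $M$ and $\sigma$ from Lemma~3, and set
\[
\delta=\varepsilon/M,\qquad\beta=b\log(1/\varepsilon),\qquad\tilde\pi_z=\pi_z+e^{-\beta},
\]
where the constant $b\ge1$ is chosen below. Fix a Lipschitz function $\varphi:\RR\to[0,1]$ that equals $1$ on $[-1/8,1/8]$ and vanishes outside $(-1/4,1/4)$. For $x\in\RR^V$ and $s=x/\delta$, let $H=H_1+H_2+H_3$, where
\begin{align*}
H_1(x)&=\beta\sum_{vw\in E}\Big\{1-\sum_{a\in\Delta_{vw}}\varphi\big(2d(s_v-s_w-a)\big)\Big\},\\
H_2(x)&=\beta-\sum_{z\in\mathcal Z}(\beta+\log\tilde\pi_z)\prod_{v\in K}\varphi\big(s_v-s_o-\sigma(z)_v\big),\\
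H_3(x)&=2\sum_{vw\in E}\big(|x_v-x_w|-3\varepsilon n\big)_+ .
\end{align*}
At any point, at most one term is non-zero in each sum over $a$. The same is true of the sum over $z$, since $z\mapsto\sigma(z)_K$ is injective. Also $0\le\beta+\log\tilde\pi_z\le\beta+\log3$. Hence $H_1\ge0$ and $H_2\ge-\log3$, and $H$ is an $O(\beta/\delta)$-Lipschitz sum of shift-invariant functions on cliques. Summing along paths from $o$ shows that $H_3(x)\ge2\|x\|-6d\varepsilon n$ on $\HH$.

Let $\mathcal U=\{t\in\HH:|t_v-t_w|<1/(8d)\text{ for all }vw\in E\}$, and note that $\|t\|<1/8$ on $\mathcal U$. Call the disjoint sets $\delta(\sigma(z)+\mathcal U)$ \emph{cells}. On the cell of $z$ we have $\|x-\varepsilon z\|\le\varepsilon/2$, $H_3=0$ and $H_2=-\log\tilde\pi_z$. There, $H_1$ is a function of $t=s-\sigma(z)$ that does not depend on $z$ and vanishes for $\|t\|\le1/(32d)$. So the integral of $e^{-H}$ over this cell equals $\kappa\tilde\pi_z$, where $\kappa$ does not depend on $z$ and $\kappa\gtrsim\delta^{d-1}$ uniformly in $b$.

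Let $x\in\HH$ lie in no cell, and suppose that $H_1(x)<\beta$. Then every $s_v-s_w$, $vw\in E$, is at distance less than $1/(8d)$ from an integer in $\Delta_{vw}$. These integers must sum to zero around cycles. So $s\in s'+\mathcal U$ for some $s'\in\ZZ^V\cap\HH$ with $s'_v-s'_w\in\Delta_{vw}$ on all edges. By Lemma~3(ii), $s'_K$ differs from every $\sigma(z)_K$, and so $H_2(x)=\beta$. Thus, whether or not $H_1(x)<\beta$,
\begin{equation}\label{eq:outside}
e^{-H(x)}\le3\exp(-\beta+6d\varepsilon n-2\|x\|)\qquad\text{outside the cells.}
\end{equation}

Let $\nu(dx)=\kappa^{-1}e^{-H(x)}dx$ on $\HH$. The quantities $\kappa^{-1}$, $e^{\varepsilon n}$ and $|\mathcal Z|$ are bounded by powers of $1/\varepsilon$ that do not depend on $b$. In view of \eqref{eq:outside}, we can fix $b$, depending only on $G$, so that both $e^{-\beta}\sum_ze^{\varepsilon\|z\|}$ and the $\nu$-integral of $e^{\|x\|}$ outside the cells are $O(\varepsilon)$. A test function satisfies $|f(e^x)|\le e^{\|x\|}$ everywhere, and $|f(e^x)-f(e^{\varepsilon z})|\le\varepsilon\|e^{\varepsilon z}\|$ on the cell of $z$. Moreover $\sum_z\pi_z\|e^{\varepsilon z}\|=\EE\|\tilde W\|\lesssim1$. Together with \eqref{eq:discrete}, this gives
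\begin{equation}\label{eq:close}
\int f(e^x)\,\nu(dx)=\EE f(W)+O(\varepsilon)
\end{equation}
uniformly in $f$ and $\Lambda$. In particular, $m_v=\int e^{x_v}\nu(dx)=1+O(\varepsilon)$. With $m=(m_v)_{v\in V}$, define
\[
\Lambda'(S)=\int_{\HH}\int_0^\infty1_S(re^x/m)\,r^{-2}\,dr\,\nu(dx).
\]
This is an exponent measure, and $\rho(\Lambda,\Lambda')\lesssim\varepsilon$ by \eqref{eq:close}. Its density is
\[
\lambda'(y)=\frac{\exp\{-H(\log(my))\}}{\kappa\,m_o\,y_o\prod_vy_v},\qquad y>0 .
\]
This factorizes over the cliques of $G$, and so does its restriction to each set $\{y_k>1\}$. Hence $\Lambda'\in\MM(G)$. The Lipschitz constant of $\log\lambda'(e^x)$ is
\[
O(\beta/\delta)=O\big(\varepsilon^{-1}n^{\gamma-1}\log(1/\varepsilon)\big)=O\big(\{\varepsilon^{-1}\log(1/\varepsilon)\}^\gamma\big).
\]
For large $L$, this is at most $L$ when $\varepsilon$ is a sufficiently large constant multiple of $L^{-1/\gamma}\log L$. The upper bound follows.

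Now let $G$ be arbitrary. A graph on at least two vertices that is not 2-connected has a partition as in Lemma~1(ii), with $B$ empty if the graph is disconnected and $B$ a cut vertex otherwise. Every block lies in $A\cup B$ or in $B\cup C$, so the same partition works for $G^*$. Repeating this, we see that $\MM(G)$ consists of the measures obtained by gluing together models on the blocks and isolated vertices of $G$. In the same way, $\MM(G^*)$ consists of those obtained by gluing together arbitrary exponent measures on these sets. Gluing and taking margins are both continuous. Hence $\MM(G^*)$ is closed and contains $\MM(G)$, which proves the last assertion of the theorem.

If $\Lambda_1,\Lambda_2$ have positive densities $\lambda_1,\lambda_2$ and $B=\{v\}$, then $\Lambda_1*\Lambda_2$ has density $y_v^2\lambda_1\lambda_2$. So gluing members of $\MM_L(G_I)$ over the blocks $I$ yields a member of $\MM_{O(L)}(G)$, and the upper bound follows from the 2-connected case and Lemma~1(i).

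For the lower bound, let $I$ be a block with $\gamma(G_I)=\gamma$. Every exponent measure on $I$ is the margin of a member of $\MM(G^*)$. The margin on $I$ of a member of $\MM_L(G)$ lies in $\MM_L(G_I)$, since integrating out variables preserves bounds on ratios of densities. As taking margins does not increase $\rho$, the lower bound for $G_I$ carries over to $G$.
\end{proof}

\begin{proof}[Proof of Corollary]
Add to $G_0$ a vertex $o$ adjacent to all others. The resulting graph $G$ is 2-connected, its maximal cliques contain $o$, and each $N(A)$ gains exactly the vertex $o$. So $\gamma(G)$ is the stated exponent. By Lemma~4, $o\in D$. Identify $\RR^k$ with $\HH$ and translate the cube to $[-1,0]^k$. Then $\mathcal G_L\subset\mathcal P_{O(L)}$. Conversely, M\"obius inversion as in Lemma~6, applied in the variables $x_v-x_o$, gives $\mathcal P_L\subset\mathcal G_{O(L)}$. The lower bound is now Lemma~5. The upper bound follows from the Theorem, applied to $\Lambda_\mu$, and Lemma~6.
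\end{proof}

\noindent\textit{Remark.} The exponent in \eqref{eq:main} is exact, but I do not know whether the factor $\log L$ can be removed for every graph. The bounds concern the worst case, and a particular target may be approximated faster. The Lipschitz condition is global, so $\MM_L(G)$ does not contain H\"usler--Reiss models, whose log-densities grow quadratically.

\end{document}
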